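# TAIL EXPONENTS OF SAMPLING FREQUENCIES ATTAINABLE BY SLOWLY SWITCHING RULES IN UNIFORMLY RECURRENT CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with a general state space and an unknown parameter is controlled by choosing adaptively among finitely many stationary laws. For each parameter value, each law, and each $k$, prescribe a bound on the probability that the law is used more than $k$ times. Does some rule obey all these bounds? We answer this question to logarithmic accuracy when the transition densities are uniformly bounded above and below and form a totally bounded family. The number of switches must be, on every path, of smaller order than the exponents; for independent observations this restriction is unnecessary. The answer is one condition on Kullback–Leibler numbers. It is necessary and sufficient at every speed up to the horizon $n$, and the prescribed exponents need not be convex, or continuous in the parameter. At speed $n$ we also characterize what is attainable without knowing the horizon. The proof rests on a nonasymptotic equivalence between adaptive rules and families of fixed-sample tests. For two laws, the result determines the attainable large deviations of the regret. For independent observations from a finite-dimensional family with the same density bounds, we also determine the attainable expected regret functions at every finite horizon, within a factor $O(\log\log n)$.

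**Key words.** adaptive control of Markov chains, multiarmed bandits, large deviations, distribution of regret, multiple hypothesis testing

**AMS subject classifications.** 93C40, 93E35, 60F10, 62L05, 62M02

## 1. Introduction and background.

Let $\{X_t\}$ be a controlled Markov chain on a measurable space $S$, started at a fixed state $x_0$. Its transition densities $p(x,y;u,\theta)$, with respect to a $\sigma$-finite measure $M$, depend on an unknown element $\theta$ of a set $\Theta$. Stationary control laws $g_1,\dots,g_L$ are given, and we write $p^j_\theta(x,y)=p(x,y;g_j(x),\theta)$. An adaptive rule chooses the index $\phi_t$ of the law used at time $t$ from $X_0,\dots,X_t$ and an independent random seed. The sampling frequencies and the number of switches are

$$T_n(j)=\sum_{t=0}^{n-1}1_{\{\phi_t=j\}},\qquad S_n=\sum_{t=1}^{n-1}1_{\{\phi_t\ne\phi_{t-1}\}}. \tag{1.1}$$

Let $\Delta_j(\theta)\ge0$ be the amount by which the long-run average reward of $g_j$ falls short of that of the best of the $L$ laws. The regret and its expectation are

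$$\mathcal R_n=\sum_j\Delta_j(\theta)T_n(j),\qquad R_n(\theta)=E_\theta\mathcal R_n. \tag{1.2}$$

Extending [15] and [1], Graves and Lai [11] found the best balance between control and information as measured by the means $E_\theta T_n(j)$. They considered rules with $O(\log n)$ expected regret and $o(\log n)$ expected switches at every parameter. For these they proved $R_n(\theta)\ge(c(\theta)+o(1))\log n$, where $c(\theta)$ is the value of a linear program, and they attained the bound under further conditions.

A system is run only once, and these means say little about the chance that an inferior law is used for much of the run. We therefore ask which *distributions* of the $T_n(j)$ are attainable, simultaneously for all $\theta$ and $j$. Our standing assumption, except in Theorem 1 and Example 1, is that $M$ is a probability measure and

$$0<a\le p^j_\theta(x,y)\le b<\infty\quad\text{for all }\theta,j,x,y. \tag{1.3}$$

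This is the uniform recurrence condition of [11], with constants that do not depend on $\theta$.

Put $B=(b/a)^2$, and let $\mathcal Q$ be the set of all transition densities with values in $[1/B,B]$. It contains every $p^j_\theta$. Each $q\in\mathcal Q$ has a unique stationary density $\pi_q$, also with values in $[1/B,B]$. For $q,p\in\mathcal Q$, $Q,Q'\in\mathcal Q^L$, and $\alpha\in[0,\infty)^L$, define

$$I(q,p)=\iint\pi_q(x)q(x,y)\log\frac{q(x,y)}{p(x,y)}\,dM(y)dM(x),\qquad I_\alpha(Q,Q')=\sum_j\alpha_jI(q_j,q'_j). \tag{1.4}$$

We identify $\theta$ with $(p^1_\theta,\dots,p^L_\theta)$ and write $|\alpha|=\sum_j\alpha_j$.

Take a speed $v_n\to\infty$ with $n/v_n\to\tau\in(0,\infty]$. A *profile* is a family of nondecreasing, left-continuous functions $F_j(\theta,\cdot):(0,\tau)\to[0,\infty]$, with arbitrary dependence on $\theta$. It is *attainable* if there are rules, one for each horizon $n$, such that $S_n=o(v_n)$ uniformly over all paths and

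$$\liminf_{n\to\infty}-v_n^{-1}\log P_\theta\{T_n(j)>\xi v_n\}\ge F_j(\theta,\xi)\quad\text{for all }\theta,j,\xi. \tag{1.5}$$

Our main result, Theorem 4, assumes (1.3) and total boundedness of the densities in $L^2(M\times M)$. It states that $F$ is attainable if and only if

$$\begin{gathered}\text{for all }\alpha\in(0,\infty)^L\text{ with }|\alpha|<\tau\text{ and all }Q\in\mathcal Q^L,\text{ there is a }j\text{ such that}\\ F_j(\theta,\alpha_j)\le I_\alpha(Q,\theta)\quad\text{for all }\theta\in\Theta.\end{gathered} \tag{1.6}$$

Total boundedness holds, for instance, when $\Theta$ is a compact metric space and the densities are continuous in $\theta$. Neither identifiability nor uniqueness of the optimal law is needed. The constraints of the Graves–Lai program arise from (1.6) by taking $v_n=\log n$ and $Q=\theta$; see Example 2.

### 1.1. Earlier work on the distribution of the regret.

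Much of the work following [11] concerns the expected regret; see [6], [7], [8], [22]. Its tail has been studied mainly in multiarmed bandits.

Audibert, Munos, and Szepesvári [2] found that upper confidence rules can have polynomial regret tails. Salomon and Audibert [19] showed that logarithmic regret with polynomially small failure probability generally requires knowledge of the horizon, and they characterized the models in which it does not. Fan and Glynn [9] showed that attaining the Lai–Robbins bound forces heavy tails; see [18] for general reward families. Simchi-Levi, Zheng, and Zhu [20] determined the trade-off between the order of the expected regret and the order of the tail exponent. Lower bounds on worst-case quantiles, up to constant factors, are given in [16, Chap. 17].

These results concern particular rules, particular tail requirements, or orders of magnitude. We know of no earlier necessary and sufficient condition for general profiles, even for two Bernoulli arms.

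Lower bounds that change measure to a $Q$ outside the model are familiar from best arm identification with a fixed budget. There the obstacle to attainment is that the empirical distribution may move after most observations have been allocated. Komiyama, Tsuchiya, and Honda [13] left the attainability of their static bound open, and expressed the optimal exponent as a limit of multistage minimax problems. We show that this obstacle does not arise for (1.5).

### 1.2. Reduction to fixed-sample tests.

Suppose that the data look like $Q$ and that the frequencies are $v_n\alpha$. Say that law $j$ is blocked if $I_\alpha(Q,\theta)<F_j(\theta,\alpha_j)$ for some $\theta$. Using other laws only adds information, so it never causes $j$ to become blocked. If all laws are blocked at $\alpha$, then no order of experimentation leads out of the box $\prod_j[0,\alpha_j]$. If this never happens, any unblocked law may be used, and no planning is needed. A similar monotonicity underlies the least action principle for abelian networks [5].

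Theorem 1 turns this observation into a nonasymptotic equivalence between adaptive rules and families of fixed-sample tests, one for each box. The tests need not be related to one another.

For one independent sample from a finite alphabet and finitely many hypotheses, the attainable error exponents of such tests are due to Hoeffding [12] and Tuncel [21], and (1.6) has the form of Tuncel's condition. We need a finite-sample version for composite hypotheses and for several Markov samples of very different sizes. Its proof combines twisted kernels, which appear in the lower bound of [11], with nets in the manner of Le Cam [17] and Birgé [3].

Section 2 gives the equivalence and the lower bound. Section 3 constructs the rules and states the main theorems, and section 4 proves them.

We characterize the tails of the individual $T_n(j)$. For $L=2$ this gives the tail of $\mathcal R_n$. For $L\ge3$ it gives the tail of $\max_j\Delta_j(\theta)T_n(j)$, which lies between $\mathcal R_n/(L-1)$ and $\mathcal R_n$. We do not determine the exact exponents of the sum in that case.

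## 2. Fixed-sample tests and a lower bound for the tail probabilities.

Let $\beta\in[0,\infty)$ satisfy

$$p^j_\theta(x,y)\le e^\beta p^j_\theta(x',y)\quad\text{for all }\theta,j,x,x',y. \tag{2.1}$$

Under (1.3) one can take $\beta=\log(b/a)$. By *independent observations* we mean that the densities do not depend on $x$, and then we take $\beta=0$.

Under a measure $\bar P_\theta$, let $Y^1,\dots,Y^L$ be independent Markov chains started at $x_0$, where $Y^j$ has transition density $p^j_\theta$. Define $\bar P_Q$ in the same way. For a vector $N$ of nonnegative integers, an *$N$-test* is a possibly randomized function $\psi_N$ of the samples $(Y^j_1,\dots,Y^j_{N_j})$, $1\le j\le L$, with values in $\{1,\dots,L\}$.

A *grid* $\mathcal K$ is a set of nonnegative integers containing $0$. Let $m_n$ be the number of its points below $n$, and let $\kappa_n$ be the largest of them.

Tests $\psi_N$, $N\in\mathcal K^L$, *generate* the following rule. Sort the observations $X_{t+1}$ into $L$ samples according to $\phi_t$. Whenever the vector $N$ of frequencies lies in $\mathcal K^L$, apply $\psi_N$ to these samples. Use the selected law until its frequency reaches the next grid point, or forever if there is none.

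**THEOREM 1.** *Assume only (2.1).*

*(i) Suppose that a rule has $S_n\le s$ on every path, and let $|N|<n$. Then there is an $N$-test such that*

$$\bar P_\theta\{\psi_N=j\}\le e^{\beta s}P_\theta\{T_n(j)>N_j\}\quad\text{for all }\theta,j. \tag{2.2}$$

*(ii) The rule generated by any tests $\psi_N$, $N\in\mathcal K^L$, has $S_n\le Lm_n$. For all $\theta,j,n$ and all $k\in\mathcal K$,*

$$P_\theta\{T_n(j)>k\}\le e^{\beta Lm_n}\sum_{N\in\mathcal K^L:\ N_j=k,\ |N|<n}\bar P_\theta\{\psi_N=j\}. \tag{2.3}$$

*The sum has at most $m_n^{L-1}$ terms.*

*Proof.* Any rule can also be run under $\bar P_\theta$: when it selects $j$, show it the next unread element of $Y^j$ as the new state. Given the seed, the density of $X_1,\dots,X_n$ is then $\prod_{t<n}p^{\phi_t}_\theta(X'_t,X_{t+1})$. Here $X'_t$ is the element last read from $Y^{\phi_t}$, or $x_0$ if none has been read.

Under $P_\theta$ the density is the same product with $X_t$ in place of $X'_t$. We have $X'_t=X_t$ unless a switch occurs at time $t$. Hence, if $S_n\le s$ on every path, each density is at most $e^{\beta s}$ times the other.

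For (i), run the rule on the samples of sizes $N_1,\dots,N_L$. Let $\psi_N$ be the first law that it selects after the sample of that law has been exhausted. This happens at a time $t\le|N|<n$. Thus $\psi_N=j$ implies $T_n(j)>N_j$ in the run under $\bar P_\theta$, and (2.2) follows.

For (ii), before time $n$ each law is selected by a test at most once for each grid point below $n$. Hence $S_n\le Lm_n$. If $T_n(j)>k$, then $j$ was selected at some $N\in\mathcal K^L$ with $N_j=k$ and $|N|<n$. Under $\bar P_\theta$, the samples available at that moment are exactly the first $N_h$ elements of each $Y^h$. A union bound and the comparison of densities give (2.3). ∎

*Example 1.* Consider two normal populations with unit variances and means satisfying $|\theta_1-\theta_2|\le1$. Here $\beta=0$. Let $\bar\Phi$ be the standard normal tail function. Suppose that $z,z'>0$, that $0<r,r'<n/2$, and that a rule satisfies

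$$\sup_\theta P_\theta\{\mathcal R_n>r\}\le\bar\Phi(z),\qquad\sup_\theta P_\theta\{\mathcal R_n>r'\}\le\bar\Phi(z').$$

We claim that, for every $n$,

$$rr'\ge n(z+z')^2/4. \tag{2.4}$$

Put $n_1=nr/(r+r')$, $n_2=n-n_1$, and $N_j=\lceil n_j\rceil-1$. Take $d$ with $(r+r')/n<d\le1$, and let

$$\theta=(0,d),\qquad\lambda=\theta+(2dn_2/n,\,-2dn_1/n).$$

Population 1 is inferior by $d$ under $\theta$, and population 2 is inferior by $d$ under $\lambda$. Since $dn_1>r$ and $dn_2>r'$, Theorem 1(i) gives a test between $\theta$ and $\lambda$ with error probabilities at most $\bar\Phi(z)$ and $\bar\Phi(z')$. By the Neyman–Pearson lemma,

$$(z+z')^2\le\sum_jN_j(\theta_j-\lambda_j)^2\le4d^2n_1n_2/n.$$

Letting $d\downarrow(r+r')/n$ proves (2.4). A converse is given in section 3.

From now on, outside Example 1, we assume (1.3). Let $\ell(Q)$ be the log-likelihood of the samples of sizes $N$ under $\bar P_Q$. Constants $C,c,C_1,\dots$ are positive and depend only on $a,b,L$ and the accuracy parameter in use ($s_0$, $\epsilon$, or $\eta$). The norm is that of $L^2(M\times M)$.

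**LEMMA 1.** *For $q,p\in\mathcal Q$,*

$$\|q-p\|^2/(2B^2)\le I(q,p)\le B^2\|q-p\|^2/2. \tag{2.5}$$

*For all $N$, all $Q,Q'\in\mathcal Q^L$, and $|s|\le s_0$,*

$$\log\bar E_Q\,e^{s(\ell(Q)-\ell(Q'))}\le(s+Cs^2)I_N(Q,Q')+C|s|. \tag{2.6}$$

*Consequently, for $0<s\le s_0$ and every event $A$ determined by the samples and the seed,*

$$-\log\bar P_{Q'}(A)\le-(1+1/s)\log\bar P_Q(A)+(1+Cs)I_N(Q,Q')+C. \tag{2.7}$$

*Proof.* By Taylor's formula, $q\log(q/p)-q+p$ lies between $(q-p)^2/(2B)$ and $B(q-p)^2/2$. With the bounds on $\pi_q$, this gives (2.5).

By independence it suffices to prove (2.6) for one chain $Y_0,\dots,Y_k$. Write $I=I(q,p)$ and $f=\log(q/p)$. Then $|f|\le C$, and $\|f\|^2\le CI$ by (2.5). Let $\mathsf q$ be the transition operator of $q$, and put

$$\bar f(x)=\int f(x,y)q(x,y)\,dM(y)\ge0.$$

This function has stationary mean $I$, so $\int\bar f\,dM\le BI$ and $0\le\mathsf q\bar f\le B^2I$. Since $q\ge1/B$, the operator $\mathsf q$ contracts oscillations by the factor $1-1/B$. Therefore $\chi=\sum_{i\ge0}(\mathsf q^i\bar f-I)$ converges, with

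$$\chi-\mathsf q\chi=\bar f-I,\qquad|\chi-\bar f|\le CI.$$

Define $D(x,y)=f(x,y)-I+\chi(y)-\chi(x)$ and $\sigma^2(x)=\int D(x,y)^2q(x,y)\,dM(y)$. The preceding bounds give

$$\int D(x,y)q(x,y)\,dM(y)=0,\qquad|D|\le C,\qquad\int\sigma^2\,dM\le CI.$$

For $|s|\le s_0$ it follows that $\int e^{2sD(x,y)}q(x,y)\,dM(y)\le e^{\gamma\sigma^2(x)}$, where $\gamma=Cs^2$. Thus $\exp\sum_{i\le k}\{2sD(Y_{i-1},Y_i)-\gamma\sigma^2(Y_{i-1})\}$ is a supermartingale. By the Cauchy–Schwarz inequality,

$$\Big(\bar E\exp\Big\{s\sum_{i=1}^kD(Y_{i-1},Y_i)\Big\}\Big)^2\le\bar E\exp\Big\{\gamma\sum_{i=0}^{k-1}\sigma^2(Y_i)\Big\}\le e^{C\gamma}(1+C\gamma I)^k.$$

The last step uses $\mathsf qe^{\gamma\sigma^2}\le1+B\int(e^{\gamma\sigma^2}-1)\,dM\le1+C\gamma I$. Finally, $\sum_if(Y_{i-1},Y_i)$ differs from $kI+\sum_iD(Y_{i-1},Y_i)$ by at most $C$. This proves (2.6).

Inequality (2.7) follows from (2.6) and Hölder's inequality in the form

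$$\bar P_Q(A)^{1+s}\le\bar P_{Q'}(A)^s\,\bar E_Qe^{s(\ell(Q)-\ell(Q'))}.\qquad∎$$

The second-order term in (2.6) is proportional to the information and not to the sample size. This is what allows the samples to have very different sizes.

**THEOREM 2.** *Assume (1.3), and let $\epsilon>0$. Suppose that a rule has $S_n\le s_n$ on every path. For every $N$ with $|N|<n$ and every $Q\in\mathcal Q^L$, there is a $j$ such that*

$$-\log P_\theta\{T_n(j)>N_j\}\le(1+\epsilon)I_N(Q,\theta)+\beta s_n+C\quad\text{for all }\theta\in\Theta. \tag{2.8}$$

*Proof.* Take the test of Theorem 1(i), and choose $j$ with $\bar P_Q\{\psi_N=j\}\ge1/L$. Apply (2.7) to this event, with $Q'=\theta$, $s_0=1$, and $s$ so small that $Cs\le\epsilon$. Then use (2.2). ∎

## 3. Construction of rules that attain the bound.

By Theorem 1(ii), it is enough to find a good test for each $N$ separately. In the normal example this can be done by hand.

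*Example 1 (continuation).* Let $r(z)>0$ be given for $z$ in a nonempty set $Z\subset(0,\infty)$, and suppose that

$$r(z)r(z')\ge n(z+z')^2/4\quad\text{for all }z,z'\in Z.$$

We show that for $0<\epsilon<1$ some rule satisfies

$$\sup_\theta P_\theta\{\mathcal R_n>(1+\epsilon)r(z)+1\}\le m_n\bar\Phi(z)\quad\text{for all }z\in Z, \tag{3.1}$$

where $m_n=O(\epsilon^{-1}\log n)$.

If some $N_j$ is $0$, let the test select such a $j$. Otherwise, for $|N|<n$, put $\sigma=(1/N_1+1/N_2)^{1/2}$. The inequality of the means gives

$$r(z)/N_1+r(z')/N_2\ge(z+z')\{n/(N_1N_2)\}^{1/2}\ge\sigma(z+z').$$

Hence there is a number $c_N$ with

$$\sigma z-r(z)/N_1\le c_N\le r(z')/N_2-\sigma z'\quad\text{for all }z,z'\in Z.$$

Select population 1 exactly when its sample mean exceeds the other by more than $c_N$. If $j$ is inferior by $d\ge r(z)/N_j$, this test selects it with probability at most $\bar\Phi(z)$.

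Use the grid $\{0\}\cup\{\lceil(1+\epsilon)^i\rceil:i\ge0\}$. It has a point $k$ with $r(z)/d\le k\le(1+\epsilon)r(z)/d+1$, so (2.3) gives (3.1).

Thus, up to the errors in (3.1), inequality (2.4) is the only constraint on the whole curve of worst-case quantiles below $n/2$. In particular, the minimax $(1-\delta)$-quantile of the regret is asymptotic to $\{2n\log(1/\delta)\}^{1/2}$ when $\log\log n\ll\log(1/\delta)\ll n$.

*The size of the model.* Put $d_j(\theta,\lambda)=\|p^j_\theta-p^j_\lambda\|$. Let $H_n$ be the smallest positive integer $H$ with the following property:

$$\begin{gathered}\text{for all }j,\ 1\le k\le n,\ r\ge2,\text{ each subset of }\Theta\text{ of }d_j\text{-diameter at most }r\sqrt{H/k}\\ \text{is a union of at most }r^H\text{ sets of }d_j\text{-diameter at most }\sqrt{H/k}.\end{gathered} \tag{3.2}$$

This is a metric dimension of the kind used in [3], [17]. It is finite because $d_j\le b$, and it is nondecreasing in $n$.

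We call the model *finite-dimensional* if $H_n$ is bounded. This holds if $\Theta$ or $S$ is finite. By the usual volume bound, it also holds if each $d_j(\theta,\lambda)$ is comparable to $|f_j(\theta)-f_j(\lambda)|$ for some map $f_j$ into a Euclidean space.

If the densities are totally bounded, then $H_n=o(n)$. Indeed, for each $\delta>0$ a fixed number of sets of $d_j$-diameter at most $\delta$ cover $\Theta$, so $H=\lceil\delta^2n\rceil$ satisfies (3.2) for large $n$.

*The index test.* Fix $N$ and $0<\epsilon<1$. Call levels $e_j(\theta)\in[0,\infty]$ *feasible at $N$* if

$$\text{for every }Q\in\mathcal Q^L\text{ there is a }j\text{ with }e_j(\theta)\le I_N(Q,\theta)\text{ for all }\theta. \tag{3.3}$$

Let $J$ be the set of laws $j$ for which $e_j(\cdot)$ is bounded. Since $I_N$ is bounded, the $j$ in (3.3) always belongs to $J$. Put $\eta=\epsilon/4$, $H=H_{\max_jN_j}$, and

$$d(\theta,\lambda)=\max_j\sqrt{N_j/H}\;d_j(\theta,\lambda).$$

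Let $\Lambda$ be a maximal subset of $\Theta$ whose points are at $d$-distances greater than $1$. Intersecting the covers in (3.2) shows that

$$\text{a set of }d\text{-diameter at most }r,\text{ where }r\ge2,\text{ contains at most }r^{LH}\text{ points of }\Lambda. \tag{3.4}$$

In particular, $\Lambda$ is finite. Assign to each $\theta$ a point $\theta'\in\Lambda$ with $d(\theta,\theta')\le1$. With the constant $C_1$ of (4.5) below, define

$$u_j(\lambda)=\frac1{1+\eta}\Big(\sup_{\theta:\,\theta'=\lambda}e_j(\theta)-C_1H\Big)^+,\qquad j\in J,\ \lambda\in\Lambda. \tag{3.5}$$

The index test is

$$\psi_N=\arg\min_{j\in J}\ \max_{\lambda\in\Lambda}\{\ell(\lambda)+(1-\eta)u_j(\lambda)\}, \tag{3.6}$$

with ties broken in favor of the smallest $j$.

The index of a law is large when a plausible parameter value forbids its further use. It is a biased maximum likelihood, as in [14], but here the bias depends on the law and on how often that law has been used.

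*The rule.* A *requirement* is a family of numbers $\mathcal E_j(\theta,k,n)\in[0,\infty]$, $0\le k<n$, nonincreasing in $n$. It asks that

$$P_\theta\{T_n(j)>k\}\le\exp\{-\mathcal E_j(\theta,k,n)\}.$$

Monotonicity in $n$ loses no generality, because $T_n(j)$ is nondecreasing. A requirement for one known horizon is constant in $n$ up to that horizon and zero afterwards. Let $\phi^*$ be the rule generated by the index tests with levels

$$e_j(\theta)=\mathcal E_j(\theta,N_j,|N|+1). \tag{3.7}$$

**THEOREM 3.** *Assume (1.3), and suppose that the levels (3.7) are feasible at every $N\in\mathcal K^L$. Then $\phi^*$ has $S_n\le Lm_n$. For all $\theta,j,n$ and all $k\in\mathcal K$ with $k<n$,*

$$\log P_\theta\{T_n(j)>k\}\le-(1-\epsilon)\mathcal E_j(\theta,k,n)+CH_{\kappa_n}+(L-1)\log m_n+\beta Lm_n. \tag{3.8}$$

Theorem 2 is a converse. If any rule meets $\mathcal E$ with $S_n\le s_n$, where $s_n$ is nondecreasing, then $(\mathcal E-\beta s_n-C)^+/(1+\epsilon)$ has feasible levels at every $N$.

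For a geometric grid and a finite-dimensional model, the additive error in (3.8) is $O(\log n)$. It is $O(\log\log n)$ if the observations are independent. The bounds are uniform in $\theta$, so they also cover parameters whose gaps shrink with $n$.

**THEOREM 4.** *Assume (1.3), and suppose that $\{p^j_\theta:\theta\in\Theta\}$ is totally bounded in $L^2(M\times M)$ for each $j$.*

*(i) Let $v_n\to\infty$ and $n/v_n\to\tau\in(0,\infty]$. A profile $F$ is attainable, by horizon-dependent rules making $o(v_n)$ switches uniformly over all paths, if and only if (1.6) holds.*

*(ii) Let $v_n=n$. There is a single rule, independent of the horizon, that makes $o(n)$ switches uniformly over all paths and satisfies (1.5) if and only if (1.6) holds for*

$$F^*_j(\theta,\xi)=\sup_{0<\xi'\le\xi}(\xi/\xi')F_j(\theta,\xi'). \tag{3.9}$$

*For independent observations, both statements remain true when the restriction on switching is removed.*

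*Example 2.* Take $v_n=\log n$, fix $\theta$, and let $J(\theta)$ be its set of optimal laws. Consider an attainable profile with two properties:

- For $j\notin J(\theta)$, we have $F_j(\theta,\xi)>0$ whenever $\xi>c_j$, where $c_j\ge0$.
- Whenever $j$ is inferior under a parameter $\lambda$, we have $F_j(\lambda,\xi)\ge1$ for large $\xi$.

Let $\lambda$ belong to the bad set of [11]. That is, every $j\in J(\theta)$ is inferior under $\lambda$ and has $I(p^j_\theta,p^j_\lambda)=0$. Apply (1.6) with $Q=\theta$, with $\alpha_j>c_j$ for $j\notin J(\theta)$, and with $\alpha_j$ large for $j\in J(\theta)$.

Since $I_\alpha(\theta,\theta)=0$, the law provided by (1.6) lies in $J(\theta)$. Hence $I_\alpha(\theta,\lambda)\ge1$, and letting $\alpha_j\downarrow c_j$ gives

$$\sum_{j\notin J(\theta)}c_jI(p^j_\theta,p^j_\lambda)\ge1.$$

These are the constraints that define $c(\theta)$ in [11]. The other choices of $Q$ and $\alpha$ account for atypical data.

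Because Theorems 2 and 3 are nonasymptotic, they also give a finite-horizon counterpart of that program. For any benchmark $\omega:\Theta\to(0,\infty)$, let

$$V_n(\omega)=\sup_{|N|<n,\ Q\in\mathcal Q^L}\ \min_j\ \sup_\theta\frac{\Delta_j(\theta)(N_j+1)}{\omega(\theta)}\,e^{-I_N(Q,\theta)}. \tag{3.10}$$

**THEOREM 5.** *Assume (1.3) and independent observations. There are constants $c,C>0$, depending only on $a,b,L$, such that for every $n\ge3$ and every $\omega$,*

$$c\,V_n(\omega)\le\inf_\phi\sup_\theta\frac{R_n(\theta)}{\omega(\theta)}\le C(H_n+\log\log n)V_n(\omega), \tag{3.11}$$

*where the infimum is over all rules.*

A constant $\omega$ gives the minimax regret, and other choices give parameter-dependent guarantees. Like the decision-estimation coefficient of [10], (3.10) is a minimax expression maximized over a reference model. Here the minimum is over single laws, and the sample sizes are chosen by the maximizer.

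## 4. Twisted kernels, error bounds for the index test, and proof of Theorems 3–5.

We use the following form of Jentzsch's theorem [4]. If $K(x,y)$ is measurable with values in $[a,b]$, there are $\rho>0$ and a measurable function $\zeta$, bounded away from $0$ and $\infty$, such that

$$\int K(x,y)\zeta(y)\,dM(y)=\rho\zeta(x)\quad\text{for all }x.$$

Since $\rho\zeta(x)$ lies between $a\int\zeta\,dM$ and $b\int\zeta\,dM$, we have $\sup\zeta/\inf\zeta\le b/a$. For the same reason, the twisted kernel $K(x,y)\zeta(y)/(\rho\zeta(x))$ belongs to $\mathcal Q$.

Given parameters $\lambda_h$, $h\in J$, and a probability vector $w$ on $J$, apply this to

$$K_j=\prod_{h\in J}(p^j_{\lambda_h})^{w_h}.$$

Denote the eigenvalue by $\rho_j(w)$ and the twisted kernel by $q^w_j$. The term $\log\zeta(y)-\log\zeta(x)$ has mean zero under any stationary chain. Therefore

$$\sum_hw_hI(q,p^j_{\lambda_h})=I(q,q^w_j)-\log\rho_j(w)\quad\text{for all }q\in\mathcal Q. \tag{4.1}$$

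**LEMMA 2.** *Let $\alpha\in[0,\infty)^L$, and let $u_h$, $h\in J$, be real numbers. The following are equivalent:*

*(a) For every $Q\in\mathcal Q^L$ there is an $h\in J$ with $u_h\le I_\alpha(Q,\lambda_h)$.*

*(b) There is a probability vector $w$ with $\sum_hw_hu_h\le-\sum_j\alpha_j\log\rho_j(w)$.*

*If they hold for an integer vector $\alpha=N$, then*

$$\int\min_{h\in J}e^{\ell(\lambda_h)+u_h}\,dM^{|N|}\le(b/a)^L. \tag{4.2}$$

*Proof.* By (4.1), (b) implies (a).

For the converse, take $q,q'\in\mathcal Q$ and $0<t<1$, and put

$$q''(x,y)=\frac{t\pi_q(x)q(x,y)+(1-t)\pi_{q'}(x)q'(x,y)}{t\pi_q(x)+(1-t)\pi_{q'}(x)}.$$

Then $q''\in\mathcal Q$, and the denominator is its stationary density. Convexity of relative entropy gives $I(q'',p)\le tI(q,p)+(1-t)I(q',p)$ for every $p\in\mathcal Q$. Hence the set

$$\{y\in\mathbf R^J:\text{ for some }Q,\ y_h\ge I_\alpha(Q,\lambda_h)\text{ for all }h\}$$

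is convex. By (a), it is disjoint from the open orthant $\{y:y_h<u_h\text{ for all }h\}$. A separating hyperplane gives a probability vector $w$ such that

$$\sum_hw_hu_h\le\sum_hw_hI_\alpha(Q,\lambda_h)\quad\text{for all }Q.$$

Taking $Q=(q^w_1,\dots,q^w_L)$ and using (4.1) gives (b).

To prove (4.2), bound the minimum by the geometric mean with weights $w$. The integral of this mean is

$$e^{\sum_hw_hu_h}\prod_j(K_j^{N_j}1)(x_0),$$

where $K_j^{N_j}$ is an iterate of the integral operator. Comparison with the eigenfunction gives $K_j^{N_j}1\le(b/a)\rho_j(w)^{N_j}$. Now (4.2) follows from (b). ∎

For finite-valued $F$, Lemma 2 also gives a form of (1.6) that does not involve $Q$. For every admissible $\alpha$ and all $\lambda_1,\dots,\lambda_L\in\Theta$, some probability vector $w$ must satisfy

$$\sum_hw_hF_h(\lambda_h,\alpha_h)\le-\sum_j\alpha_j\log\rho_j(w).$$

**LEMMA 3.** *If the levels $e_j$ are feasible at $N$, then the test (3.6) satisfies*

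$$\bar P_\theta\{\psi_N=j\}\le\exp\{-(1-\epsilon)e_j(\theta)+CH\}\quad\text{for all }\theta,j. \tag{4.3}$$

*Proof.* Laws outside $J$ are never selected, so let $j\in J$. By (2.5),

$$cH\,d(\theta,\lambda)^2\le I_N(\theta,\lambda)\le CH\,d(\theta,\lambda)^2. \tag{4.4}$$

*Step 1: feasibility on the net.* Let $\mathrm{KL}(Q,Q')=\bar E_Q\{\ell(Q)-\ell(Q')\}$. Apply Jensen's inequality in (2.6) and let $s\to0$ from either side. This gives $|\mathrm{KL}-I_N|\le C$.

The entropy inequality $\bar E_QW\le\mathrm{KL}(Q,\theta')+\log\bar E_{\theta'}e^W$, with $W=(\ell(\theta')-\ell(\theta))/\eta$, gives

$$\mathrm{KL}(Q,\theta)\le(1+\eta)\mathrm{KL}(Q,\theta')+\eta\log\bar E_{\theta'}e^W.$$

By (2.6) with $s_0=1/\eta$ and by (4.4), the last term is at most $CH$. Hence there is a constant $C_1$ such that

$$I_N(Q,\theta)\le(1+\eta)I_N(Q,\theta')+C_1H\quad\text{for all }Q,\theta. \tag{4.5}$$

Combining (3.3), (3.5), and (4.5), we obtain:

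$$\text{for every }Q\text{ there is an }h\in J\text{ with }u_h(\lambda)\le I_N(Q,\lambda)\text{ for all }\lambda\in\Lambda. \tag{4.6}$$

*Step 2: one competitor for each law.* Fix $\theta\in\Lambda$. Put $z=(1-\eta)u_j(\theta)$ and $Z_\lambda=\ell(\theta)-\ell(\lambda)$. For $h\in J$ and $\lambda\in\Lambda$, define

$$A_{h,\lambda}=\{Z_\lambda\le u_h(\lambda)-z\},\qquad A'_{h,\lambda}=\{Z_\lambda\le(1-\eta)u_h(\lambda)-z\}\subset A_{h,\lambda}.$$

If $\psi_N=j$, then every index in (3.6) is at least $\ell(\theta)+z$. Thus, for each $h\in J$, some $A'_{h,\lambda}$ occurs.

Fix any $\lambda_h\in\Lambda$, $h\in J$. On $\bigcap_hA_{h,\lambda_h}$ we have $e^{\ell(\theta)}\le e^{-z}\min_he^{\ell(\lambda_h)+u_h(\lambda_h)}$. By (4.6) and Lemma 2,

$$\bar P_\theta\Big(\bigcap_{h\in J}A_{h,\lambda_h}\Big)\le(b/a)^Le^{-z}. \tag{4.7}$$

*Step 3: few competitors matter.* Let $r^2=C_2(1+z/H)$, where $C_2\ge1$ is a large constant. We show that for each $h\in J$ there is a set $\Lambda_h\subset\Lambda$ with

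$$|\Lambda_h|\le(2r)^{LH},\qquad\bar P_\theta\Big(\bigcup_{\lambda\in\Lambda}A'_{h,\lambda}\setminus\bigcup_{\lambda\in\Lambda_h}A_{h,\lambda}\Big)\le e^{-z}. \tag{4.8}$$

If some $\lambda$ has $\bar P_\theta(A^c_{h,\lambda})\le e^{-z}$, take $\Lambda_h=\{\lambda\}$.

Otherwise, let $C_0\ge1$ be the constant in (2.6) for $s_0=1$. Put $s=\eta/(4C_0)$, and write $I=I_N(\theta,\lambda)$. For every $\lambda$ we now have $\bar P_\theta\{Z_\lambda>u_h(\lambda)-z\}>e^{-z}$. Markov's inequality and (2.6) therefore imply

$$s\,u_h(\lambda)\le(1+s)z+(s+C_0s^2)I+C_0s.$$

Using this bound, (2.6) with $-s$, and (4.4), we get

$$\begin{aligned}\log\bar P_\theta(A'_{h,\lambda})&\le s(1-\eta)u_h(\lambda)-sz+(-s+C_0s^2)I+C_0s\\&\le z-(\eta s-2C_0s^2)I+2C_0s\\&\le z+1-cH\,d(\theta,\lambda)^2.\end{aligned}$$

Take $\Lambda_h=\{\lambda\in\Lambda:d(\theta,\lambda)\le r\}$, which has the required size by (3.4). If $cC_2\ge4$, then $cHr^2/2\ge2z+1$. So each $\lambda\notin\Lambda_h$ satisfies

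$$\bar P_\theta(A'_{h,\lambda})\le e^{-z}e^{-cHd(\theta,\lambda)^2/2}.$$

By (3.4), the shell $2^ir<d(\theta,\lambda)\le2^{i+1}r$ contains at most $(2^{i+2}r)^{LH}$ points of $\Lambda$. Enlarge $C_2$ so that $(4y)^Le^{-cy^2/2}\le1/(2y)$ for all $y\ge\sqrt{C_2}$. With $y=2^ir$, the shell then contributes at most $2^{-i-1}e^{-z}$. Summing over $i\ge0$ proves (4.8).

*Step 4: conclusion.* Sum (4.7) over $\prod_h\Lambda_h$, and add the exceptional events in (4.8). For $\theta\in\Lambda$ this gives

$$\bar P_\theta\{\psi_N=j\}\le\{L+(b/a)^L(2r)^{L^2H}\}e^{-z}.$$

The logarithm grows sublinearly, so $L^2\log(2r)\le\eta z/H+C$. Therefore

$$-\log\bar P_\theta\{\psi_N=j\}\ge(1-\eta)^2u_j(\theta)-CH,\qquad\theta\in\Lambda. \tag{4.9}$$

For general $\theta$, apply (2.7) with $Q=\theta$, $Q'=\theta'$, and $s=s_0=1/\eta$. By (4.4),

$$-\log\bar P_{\theta'}\{\psi_N=j\}\le-(1+\eta)\log\bar P_\theta\{\psi_N=j\}+CH.$$

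Together with (4.9) and (3.5), this yields

$$-\log\bar P_\theta\{\psi_N=j\}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2e_j(\theta)-CH.$$

The coefficient is at least $1-4\eta=1-\epsilon$. ∎

*Proof of Theorem 3.* Every $N$ in the sum (2.3) has $\max_hN_h\le\kappa_n$ and $|N|+1\le n$. Its level (3.7) is therefore at least $\mathcal E_j(\theta,k,n)$. Apply Lemma 3 to each term. ∎

*Proof of Theorem 4.* We set $F_j(\theta,0)=F^*_j(\theta,0)=0$.

*Necessity in (i).* Fix $\alpha$, $Q$, and $\epsilon$, and take $N_j=\lceil\alpha_jv_n\rceil$. For large $n$ we have $|N|<n$. Theorem 2 then gives a law $j$ such that

$$-\log P_\theta\{T_n(j)>\alpha_jv_n\}\le(1+\epsilon)I_N(Q,\theta)+o(v_n)\quad\text{for all }\theta.$$

Some $j$ occurs for infinitely many $n$. By (1.5), it satisfies $F_j(\theta,\alpha_j)\le(1+\epsilon)I_\alpha(Q,\theta)$ for all $\theta$. Some $j$ in turn occurs along a sequence $\epsilon\downarrow0$, which proves (1.6).

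This argument uses neither monotonicity nor left continuity of $F$. When $\beta=0$, it uses no bound on the number of switches.

*Sufficiency in (i).* Fix the horizon $n$ and put $v=\max(v_n,n/\tau)$, so that $v/v_n\to1$. Consider the requirement

$$\mathcal E_j(\theta,k,n')=vF_j(\theta,k/v)\ \text{ for }n'\le n,\qquad\mathcal E_j(\theta,k,n')=0\ \text{ for }n'>n.$$

Its levels are feasible at every $N$. This is trivial if $|N|\ge n$ or if some $N_j=0$. Otherwise it is (1.6) with $\alpha=N/v$.

For an integer $A\ge2$, apply Theorem 3 with $\epsilon=1/A$ and the grid $\{i\lceil v_n/A\rceil:0\le i\le A^2\}$. Recall that $H_t=o(t)$. For fixed $A$, both the number of switches and the additive error in (3.8) are thus $o(v_n)$. Their bounds do not depend on $\theta$, so they remain $o(v_n)$ when $A=A_n\to\infty$ slowly enough.

Given $\xi\in(0,\tau)$, let $k_n$ be the largest grid point not exceeding $\xi v_n$. Then $k_n/v\le\xi$ and $k_n/v\to\xi$. Now (3.8) and left continuity give (1.5).

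*Necessity in (ii).* Let $0<\xi'\le\xi<1$ and $n'=\lfloor\xi n/\xi'\rfloor$. Then $n'\ge n$ and $\xi'n'\le\xi n$. For a single rule it follows that

$$P_\theta\{T_n(j)>\xi n\}\le P_\theta\{T_{n'}(j)>\xi'n'\}.$$

Hence (1.5) for $F$ implies (1.5) for $F^*$, and the necessity argument for (i) applies.

*Sufficiency in (ii).* Put $\mathcal E_j(\theta,k,n)=nF^*_j(\theta,k/n)$. For $k\ge1$ this equals

$$k\sup_{0<\xi'\le k/n}F_j(\theta,\xi')/\xi',$$

so it is nonincreasing in $n$. Its levels are feasible at every $N$. This is trivial if some $N_j=0$, and otherwise it is (1.6) for $F^*$ with $\alpha=N/(|N|+1)$.

Take the grid of perfect squares, so that $m_n\le\sqrt n+1$. At $N$, use the index test with accuracy $\epsilon_{|N|}$. Here $\epsilon_t\to0$ so slowly that the term $CH$ in Lemma 3 is $o(|N|)$.

Given $\xi$, let $k$ be the largest square not exceeding $\xi n$. Every $N$ in (2.3) has $k\le|N|<n$, and hence

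$$\log P_\theta\{T_n(j)>\xi n\}\le-(1-o(1))\,nF^*_j(\theta,k/n)+o(n).$$

Since $F^*\ge F$ and $F$ is left-continuous, (1.5) follows. The rule makes $O(\sqrt n)$ switches. ∎

*Proof of Theorem 5.* For the lower bound, fix $N$ and $Q$, and put $N'_h=\lfloor N_h/2\rfloor$. Apply Theorem 2 to $N'$, with $\epsilon=1$ and $\beta=0$. It gives a $j$ such that, for all $\theta$,

$$R_n(\theta)\ge\Delta_j(\theta)(N'_j+1)P_\theta\{T_n(j)>N'_j\}\ge\tfrac12e^{-C}\Delta_j(\theta)(N_j+1)e^{-I_N(Q,\theta)}.$$

Divide by $\omega(\theta)$ and take suprema.

For the upper bound, write $V=V_n(\omega)$. If $V=0$, taking $N=0$ shows that some law is optimal for every $\theta$. We may therefore assume $0<V<\infty$.

Let $A$ be a positive integer. Given $N$ with $|N|<n$, put $N'_h=\lfloor N_h/A\rfloor$. Then $I_N\ge AI_{N'}$ and $A(N'_h+1)\ge N_h+1$. Applying the definition of $V$ at $N'$ shows that the requirement

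$$\mathcal E_j(\theta,k,n')=A\log^+\frac{\Delta_j(\theta)(k+1)}{AV\omega(\theta)}\quad(n'\le n),$$

extended by zero for $n'>n$, has feasible levels.

Apply Theorem 3 with $\epsilon=1/2$ and the grid $\{2^i-1:i\ge0\}$. The additive error $W$ in (3.8) is at most $C(H_n+\log\log n)$ and does not depend on $A$. Choose $A=2\lceil W\rceil+4$.

For $\Delta_j(\theta)>0$, put $y=eAV\omega(\theta)/\Delta_j(\theta)$. Whenever $2^i\ge y$,

$$P_\theta\{T_n(j)\ge2^i\}\le e^{W-A/2}(y/2^i)^{A/2}\le(y/2^i)^2.$$

Consequently,

$$E_\theta T_n(j)\le\sum_{i\ge0}2^iP_\theta\{T_n(j)\ge2^i\}\le\sum_{2^i<y}2^i+\sum_{2^i\ge y}y^2/2^i\le4y.$$

Thus $R_n(\theta)\le4eLAV\omega(\theta)$ for every $\theta$, which proves (3.11). ∎

## REFERENCES

[1] R. Agrawal, D. Teneketzis, and V. Anantharam, *Asymptotically efficient adaptive allocation schemes for controlled Markov chains: Finite parameter space*, IEEE Trans. Automat. Control, 34 (1989), pp. 1249–1259.

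[2] J.-Y. Audibert, R. Munos, and C. Szepesvári, *Exploration–exploitation tradeoff using variance estimates in multi-armed bandits*, Theoret. Comput. Sci., 410 (2009), pp. 1876–1902.

[3] L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete, 65 (1983), pp. 181–237.

[4] G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc., 85 (1957), pp. 219–227.

[5] B. Bond and L. Levine, *Abelian networks I. Foundations and examples*, SIAM J. Discrete Math., 30 (2016), pp. 856–874.

[6] V. Boone, *Asymptotically optimal regret in communicating Markov decision processes*, arXiv:2505.18064, 2025.

[7] R. Combes, S. Magureanu, and A. Proutiere, *Minimal exploration in structured stochastic bandits*, arXiv:1711.00400, 2017.

[8] K. Dong and T. Ma, *Asymptotic instance-optimal algorithms for interactive decision making*, arXiv:2206.02326, 2022.

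[9] L. Fan and P. W. Glynn, *The fragility of optimized bandit algorithms*, arXiv:2109.13595, 2021.

[10] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, *The statistical complexity of interactive decision making*, arXiv:2112.13487, 2021.

[11] T. L. Graves and T. L. Lai, *Asymptotically efficient adaptive choice of control laws in controlled Markov chains*, SIAM J. Control Optim., 35 (1997), pp. 715–743.

[12] W. Hoeffding, *Asymptotically optimal tests for multinomial distributions*, Ann. Math. Statist., 36 (1965), pp. 369–401.

[13] J. Komiyama, T. Tsuchiya, and J. Honda, *Minimax optimal algorithms for fixed-budget best arm identification*, arXiv:2206.04646, 2022.

[14] P. R. Kumar and A. Becker, *A new family of optimal adaptive controllers for Markov chains*, IEEE Trans. Automat. Control, 27 (1982), pp. 137–146.

[15] T. L. Lai and H. Robbins, *Asymptotically efficient adaptive allocation rules*, Adv. Appl. Math., 6 (1985), pp. 4–22.

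[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, Cambridge, 2020.

[17] L. Le Cam, *Convergence of estimates under dimensionality restrictions*, Ann. Statist., 1 (1973), pp. 38–53.

[18] S. Panda and S. Agrawal, *Regret tail characterization of optimal bandit algorithms with generic rewards*, arXiv:2604.14876, 2026.

[19] A. Salomon and J.-Y. Audibert, *Deviations of stochastic bandit regret*, in Algorithmic Learning Theory, Springer, Berlin, 2011, pp. 159–173.

[20] D. Simchi-Levi, Z. Zheng, and F. Zhu, *Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk*, arXiv:2304.04341, 2023.

[21] E. Tuncel, *On error exponents in hypothesis testing*, IEEE Trans. Inform. Theory, 51 (2005), pp. 2945–2950.

[22] A. Wagenmaker and D. J. Foster, *Instance-optimality in interactive decision making: Toward a non-asymptotic theory*, arXiv:2304.12466, 2023.
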